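# Sharp-Peak Penalties Have No Spurious KKT Points Beyond the Convex Barrier for Integer Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact penalty theorems turn a binary program into a continuous one with the same global minimizers, but they do not say whether a local method can find one. We prove that it can for least squares over $\{0,\dots,q-1\}^n$ with an $m\times n$ Gaussian matrix, in regimes where separable convex penalties fail. With a small fixed penalty parameter and small noise, the sharp-peak penalty model has exactly one Karush-Kuhn-Tucker (KKT) point, the true signal. This holds for all $q^n$ signals simultaneously when $m\ge(1-e^{-Cq})n$, whereas convex penalties need $m\ge n$. For a random signal it holds strictly below the convex threshold $m=(1-1/q)n$. The number of measurements saved then exceeds the convex limit by a factor of order $\sqrt{\log q}$, the best possible order for first-order methods. For unbounded integer signals we determine the sharp threshold at which spurious KKT points appear. For wide discrete Gaussian signals it coincides asymptotically with the limit of all first-order methods. Finally, in the all-signal regime, a proximal gradient method started anywhere approximates the integer optimum within a constant factor for every right-hand side. In $O(\log n)$ iterations it also decodes every signal at the optimal adversarial and Gaussian noise levels.

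## 1 Introduction

Signal recovery and multiple-input multiple-output (MIMO) detection lead to the integer least squares problem
$$
\min_{x}\ f(x):=\tfrac12\|Ax-b\|^2,\quad\text{s.t. } x\in S^n,\qquad S:=\{0,1,\dots,q-1\},\tag{ILS}
$$
where $A\in\mathbb R^{m\times n}$ and $b=Ax^*+e$ for a signal $x^*\in S^n$ and noise $e$. The problem is NP-hard already in the binary case $q=2$. For that case, Zhou, Li, Zhang and Luo [25] study the penalty model
$$
\min_{x\in\mathbb B}\ F(x):=f(x)+\mu\varphi(x),\qquad \varphi(x):=\sum_{i=1}^n g(x_i),\qquad \mathbb B:=[0,q-1]^n,\tag{EPM}
$$
where $g$ is a sharp-peak function (SPF). Such a function vanishes on $S$, and its slopes are bounded away from zero. They prove that all KKT points are binary once $\mu$ exceeds an explicit threshold.

Above that threshold, however, the penalty dominates $\nabla f$, so each of the $2^n$ binary vectors is a KKT point. The theory therefore says nothing about the quality of the point that an algorithm returns. The experiments in [25] suggest that much more is true. They start from a small $\mu$, and at $m=n/2$ they obtain much smaller objective gaps than the box relaxation $\mu=0$. We ask whether (EPM) can be solved globally by local methods, and whether this remains possible where convex relaxation fails. For Gaussian matrices both answers are yes.

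**Table 1.** Tolerated fraction $\delta=1-m/n$ of missing measurements.

| Method | All signals in $S^n$ | A uniformly random signal |
|---|---|---|
| Separable convex penalties ([9, 16], Theorem 3.1) | $0$ | $1/q$ |
| First-order methods ([7, 18], Theorem 3.4) | | at most $O(\sqrt{\log q}/q)$ |
| Any KKT point of (EPM) (Theorem 3.2) | at least $e^{-Cq}$ | more than $1/q$, and $\Omega(\sqrt{\log q}/q)$ |

### 1.1 Related work

Continuous reformulations of binary programs go back to Raghavachari [20]. Later penalties and algorithms include [15, 21, 24, 25], and a concave penalty for binary compressed sensing is studied in [11]. Their guarantees mainly concern the equivalence of global minimizers or convergence to some stationary point.

Convex methods are well understood. The box relaxation recovers a random signal when $m/n>1-1/q$ and fails below this value [9, 16]; see [22] for the noisy case. Celentano and Montanari [6] established general barriers for convex penalties.

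Several other methods exploit integrality. Approximate message passing estimates a random binary signal down to $m\approx0.48n$ [14], and it is optimal among first-order methods [7, 18]. Papailiopoulos [19] attains the maximum-likelihood noise threshold of square binary MIMO detection in polynomial time. These results treat a specific algorithm and a signal independent of $A$. Lattice reduction needs very few measurements, but it requires extremely small noise [12]. We know of no earlier polynomial-time method that recovers all binary signals from $m<n$ Gaussian measurements under noise of constant norm.

Our proofs use two known ideas. First, all projections of a tall Gaussian sample are nearly Gaussian [3]. Second, a sum of periodic functions with Gaussian frequencies has a wide basin around its optimum. This underlies the work of Aharonov and Regev [1] and the gradient decoder of Dadush, Regev and Stephens-Davidowitz [8]. The balance between Fourier decay and sampling error that fixes our radius $\tau_\delta$ already appears there for cosines. The same periodic regression problem is the subject of [5], and the use of uniform convergence to study landscapes follows [17].

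### 1.2 Contribution and organization

*1) A unique KKT point beyond the convex barrier.* Theorem 3.2 establishes the last row of Table 1. It covers the two SPFs selected for the experiments in [25]. In the binary case it includes $m=n$ for all signals and $m=n/2$ for a random signal.

*2) A sharp threshold.* Consider the SPF penalty with a weak quadratic anchor. Theorem 3.3 shows that spurious KKT points appear precisely when the root-mean-square error of the projected anchor passes $(1+o(1))\frac1{2\pi}\sqrt{\log(1/\delta)}$, as $\delta\to0$.

*3) Optimality.* For large alphabets, no first-order method improves the order of our threshold for uniform signals, or its leading constant for discrete Gaussian signals (Theorem 3.4).

*4) A globally convergent algorithm.* Theorem 4.1 and Corollary 4.1 give a constant-factor approximation of (ILS) for every $b$, and exact decoding up to half the minimum distance.

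Section 2 studies periodic SPFs on the kernel of $A$. Section 3 develops the penalty theory, Section 4 analyzes the algorithm, and Section 5 concludes.

### 1.3 Preliminaries

Throughout, $m\le n$, the entries of $A$ are independent $N(0,1/n)$, and $\alpha:=m/n$. "With high probability" (w.h.p.) refers to $n\to\infty$. We write $G$ for a standard normal variable, $\Phi$ for its distribution function, $\mathbf G$ for a standard normal vector, and $\phi_\tau$ for the density of $\tau G$. The constant $C$ may change from line to line. For $v\in\mathbb R^n$ and $\delta\in(0,1)$, put
$$
\tau(v):=\frac{\|v\|}{\sqrt n},\qquad \ell:=\log\frac1\delta,\qquad \tau_\delta:=\frac{\sqrt\ell}{2\pi},\qquad\text{so that } e^{-2\pi^2\tau_\delta^2}=\sqrt\delta .
$$
We use four standard facts [13, 23]. In the first three, $\Gamma$ is a $k\times p$ matrix with independent $N(0,1)$ entries.

- **(F1)** If $T$ is a closed set of unit vectors and $w(T):=\mathbb E\max_{u\in T}\langle\mathbf G,u\rangle$, then $\min_{u\in T}\|\Gamma u\|\ge\sqrt{k-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$.
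- **(F2)** If $k\ge p$, all singular values of $\Gamma$ are within $\sqrt p+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$. In particular, $\|A\|\le3$ w.h.p.
- **(F3)** With probability at least $1-e^{-2p}$, the fraction of rows of $\Gamma$ in any half-space is within $C\sqrt{p/k}$ of its Gaussian measure. This is the Vapnik-Chervonenkis bound combined with the bounded differences inequality.
- **(F4)** For each $\varepsilon>0$ there is $\beta>0$ such that, if $\alpha\ge1/3$, then w.h.p. $\|I-A_J^\top A_J/\alpha\|\le\varepsilon/2$ for all column sets $J$ with $|J|\le2\beta n$.

## 2 Periodic Sharp-Peak Functions

**Definition 2.1.** A continuous function $g:\mathbb R\to\mathbb R$ is a *periodic SPF* if it satisfies the following conditions:

- c1) $g$ is even and $1$-periodic, and $g(0)=0$.
- c2) The restriction of $g$ to $[0,1/2]$ is $C^2$ and satisfies $c\le g'\le1$ for some $c>0$.

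The basic example is $\operatorname{dist}(t,\mathbb Z)$. Up to scaling, the two SPFs selected in [25] are the restrictions to $[0,1]$ of the periodic SPFs equal to $2.5t\pm t^2/2$ on $[0,1/2]$.

Let $\partial g(t)$ be the interval between the one-sided derivatives of $g$ at $t$, and let $\partial\varphi(x):=\prod_i\partial g(x_i)$. This is the Clarke subdifferential, which contains the limiting one used in [25]. Define
$$
\psi(t):=\min\{\xi t:\xi\in\partial g(t)\},\qquad \Psi(v):=\frac1n\sum_{i=1}^n\psi(v_i).
$$
Periodicity removes the signal from the analysis. For every $x^*\in\mathbb Z^n$,
$$
\langle\xi,v\rangle\ge n\Psi(v)\qquad\text{for all }\xi\in\partial\varphi(x^*+v).\tag{2.1}
$$
We have $|\psi(t)|\le|t|$ everywhere, and $\psi(t)\ge c|t|$ when $|t|<1/2$. Hence
$$
\psi(t)\ge c|t|-4t^2\qquad\text{for all } t.\tag{2.2}
$$
Set $\tau_0:=c/80$. Since $4\|v\|^2=4n\tau(v)^2$, inequality (2.2) gives
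$$
\tau(v)\le\tau_0\ \text{ and }\ \|v\|_1\ge n\tau(v)/10\quad\Longrightarrow\quad n\Psi(v)\ge\tfrac c2\|v\|_1.\tag{2.3}
$$
For larger $v$, the terms of $\Psi$ have both signs. The next lemma shows that their Gaussian average is nevertheless positive at every scale.

**Lemma 2.1.** Let $\bar g:=\int_0^1g$.

1) For every $\tau>0$, $\ \mathbb E\psi(\tau G)\ge8c\,\tau^2e^{-2\pi^2\tau^2}$.

2) For every $\tau\ge1$, $\ |\mathbb Eg(\tau G)-\bar g|\le2e^{-2\pi^2\tau^2}$.

*Proof.* Put $\omega:=e^{-2\pi^2\tau^2}$. Poisson summation and Jacobi's triple product give
$$
\Theta_\tau(u):=\sum_{j\in\mathbb Z}\phi_\tau(u+j)=1+2\sum_{k\ge1}\omega^{k^2}\cos2\pi ku=\prod_{k\ge1}(1-\omega^{2k})(1+2\omega^{2k-1}\cos2\pi u+\omega^{4k-2}).
$$
Each factor is positive and decreasing on $[0,1/2]$, so $\Theta_\tau'\le0$ there. Using $t\phi_\tau(t)=-\tau^2\phi_\tau'(t)$, c1) and c2), we obtain
$$
\mathbb E\psi(\tau G)=-2\tau^2\int_0^{1/2}g'\Theta_\tau'\ \ge\ 2c\tau^2\big(\Theta_\tau(0)-\Theta_\tau(1/2)\big)=8c\tau^2\sum_{k\ge1\text{ odd}}\omega^{k^2}.
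$$
This proves 1). Claim 2) follows from $\mathbb Eg(\tau G)-\bar g=\int_0^1g\,(\Theta_\tau-1)$ and $0\le g\le1/2$. ∎

We call a vector $v\neq0$ *$\kappa$-Gaussian on* an index set $I$ if
$$
\sup_t\Big|\tfrac1{|I|}\#\{i\in I:v_i\le t\}-\Phi\big(t/\tau(v)\big)\Big|\le\kappa .
$$
We omit $I$ when it contains all indices. The following lemma is a stable form of the observation in [3].

**Lemma 2.2.** Let $W\subset\mathbb R^n$ be a uniformly random subspace of dimension $d=\delta n$, where $0<\delta\le1/100$. Fix $I$ with $|I|\ge d$. With probability at least $1-3e^{-2d}$, every $v\ne0$ with $\operatorname{dist}(v,W)\le\delta\|v\|$ is $C_1\sqrt{d/|I|}$-Gaussian on $I$. Here $C_1$ is an absolute constant.

*Proof.* Realize $W$ as the range of an $n\times d$ standard Gaussian matrix $\Gamma$. Put $\kappa:=\sqrt{d/|I|}\ge\sqrt\delta$ and $\tau:=\tau(v)$, and write $v=\Gamma s+h$ with $\|h\|\le\delta\tau\sqrt n$.

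By (F2) with $t=2\sqrt d$, we have $\|s\|/\tau=1+O(\sqrt\delta)$. By (F3), the empirical distribution function of $(\Gamma s)_{i\in I}$ is uniformly within $C\kappa$ of $\Phi(\cdot/\|s\|)$, and hence within $C\kappa$ of $\Phi(\cdot/\tau)$.

At most $\delta^2n/\kappa^2=\delta|I|$ indices satisfy $|h_i|>\kappa\tau$. Shifting the argument of $\Phi(\cdot/\tau)$ by $\kappa\tau$ changes its value by at most $\kappa$. Adding $h$ therefore increases the error by at most $\delta+\kappa$. ∎

**Lemma 2.3.** There is $C_2=C_2(g)$ with the following property. If $\delta\le1/100$, $v$ is $C_1\sqrt\delta$-Gaussian, and $\tau:=\tau(v)\ge\tau_0$, then
$$
\Big|\frac1n\sum_i\chi(v_i)-\mathbb E\chi(\tau G)\Big|\le C_2\sqrt\delta\,\ell\,\tau^2\qquad\text{for }\chi\in\{\psi,g\}.
$$
In particular,
$$
\Psi(v)\ge\tau^2\big(8c\,e^{-2\pi^2\tau^2}-C_2\sqrt\delta\,\ell\big).\tag{2.4}
$$

*Proof.* For a function of total variation $V$, the empirical and Gaussian means differ by at most $C_1\sqrt\delta\,V$. To see this, write the function as a difference of monotone functions and integrate over their level sets, which are half-lines.

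Let $L:=\tau\sqrt\ell/\tau_0\ge1$. On $[-L,L]$, the function $\chi$ has $O(L)$ jumps of size $O(L)$, and its derivative is $O(L)$ between them. So both $\chi(t)1_{|t|\le L}$ and $t^21_{|t|\le L}$ have variation $O(L^2)$.

For the tails, $\mathbb E[G^2;|G|>L/\tau]\le3e^{-L^2/(4\tau^2)}\le\delta$. The empirical law of $v$ and the law of $\tau G$ have the same second moment. Subtracting the truncated second moments gives
$$
\frac1n\sum_iv_i^21_{|v_i|>L}\le\tau^2\delta+C\sqrt\delta L^2.
$$
Since $|\chi(t)|\le t^2$ for $|t|>L$, the total error is $O(\sqrt\delta L^2)$. Inequality (2.4) now follows from Lemma 2.1. ∎

## 3 Exact Penalty Theory

### 3.1 The convex barrier

We first record what convex penalties cannot do. The thresholds are those of the box relaxation [9, 16], and part 2) is a statistical dimension computation in the manner of [2].

**Theorem 3.1.** Let $P:=\{x\in\mathbb B:Ax=Ax^*\}$.

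1) Let $m<n$, and let $R_i:\mathbb R\to\mathbb R$ be convex. Then some $x^*\in\{0,1\}^n$ is not the unique minimizer of $\sum_iR_i(x_i)$ over $P$.

2) Fix $\varepsilon>0$. Let $m\le(1-1/q-\varepsilon)n$, and let $x^*$ be uniform on $S^n$ and independent of $A$. Then w.h.p. there is no convex $R:\mathbb R\to\mathbb R$ for which $x^*$ is the unique minimizer of $\sum_iR(x_i)$ over $P$.

*Proof.* 1) Take $v\in\ker A$ with $\|v\|_\infty=1$. Let $x'$ be the indicator vector of $\{i:v_i<0\}$, and let $x'':=\mathbf 1-x'$. Both $x'+v$ and $x''-v$ lie in $[0,1]^n$. Convexity gives $R_i(t)+R_i(1-t)\le R_i(0)+R_i(1)$ for $t\in[0,1]$. Summing over $i$ shows that $x'+v$ is at least as good as $x'$, or $x''-v$ is at least as good as $x''$.

2) W.h.p. every symbol has frequency $1/q+o(1)$. Consider the closed convex cone
$$
\mathcal C:=\{y:y_i\le y_k\text{ whenever }x_i^*<x_k^*\}.
$$
The entries of any $y\in\mathcal C$ at consecutive symbols are separated by a threshold. Therefore
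$$
\operatorname{dist}^2(\mathbf G,\mathcal C)\ge\sum_{j=0}^{q-2}\min_t\Big[\sum_{x_i^*=j}(G_i-t)_+^2+\sum_{x_i^*=j+1}(t-G_i)_+^2\Big].
$$
Each bracket is convex in $t$ and, divided by $n$, converges to $(1+t^2)/q$. So its normalized minimum converges to $1/q$. The set $T$ of unit vectors in $\mathcal C$ thus satisfies
$$
w(T)^2\le n-\mathbb E\operatorname{dist}^2(\mathbf G,\mathcal C)\le n/q+o(n).
$$
The row space of $A$ is distributed as the kernel of an $(n-m)\times n$ Gaussian matrix. By (F1), w.h.p. it meets $\mathcal C$ only at $0$.

Suppose that $x^*$ is the unique minimizer for some $R$. Optimality gives a vector in the row space that belongs to $\prod_i\partial R(x_i^*)+N_{\mathbb B}(x^*)\subset\mathcal C$, where $N_{\mathbb B}$ denotes the normal cone. This vector must be $0$. Hence every symbol minimizes $R$ on $[0,q-1]$, so $R$ is constant there and $P=\{x^*\}$. Separating $x^*+\ker A$ from the interior of $\mathbb B$ now gives a nonzero vector of the row space in $N_{\mathbb B}(x^*)\subset\mathcal C$, a contradiction. ∎

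**Remark 3.1.** Even at $m=n$ the box relaxation is fragile. The least singular value of $A$ has order $1/n$ in probability [10]. Scale its singular vector $v$ so that $\|v\|_\infty=1$, take $x^*=x'$ as above, and let $e=Av$. Then $\|e\|=O(n^{-1/2})$ in probability, yet the relaxation returns $x^*+v$, which contains a wrong bit.

### 3.2 KKT points

**Definition 3.1.** A point $x\in\mathbb B$ is a *KKT point* of (EPM) if
$$
0\in D(x):=\nabla f(x)+\mu\,\partial\varphi(x)+N_{\mathbb B}(x).
$$

Local minimizers are KKT points, and so are the P-stationary points of [25]. We consider two settings, with constants $\delta_A$ and $\delta_B$ supplied by the next lemma.

- **(A)** $m\ge(1-\delta_A)n$, and the assertion holds for all $x^*\in S^n$ simultaneously.
- **(B)** $m\ge(1-\delta_B)n$, and $x^*$ is uniform on $S^n$ and independent of $A$.

**Lemma 3.1.** There are $C_0,c_0>0$, depending only on $g$, with the following property. For every $q\ge2$ there exist $\hat\mu,\theta\in(0,1)$ and
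$$
\delta_A=e^{-C_0q},\qquad \delta_B\in(1/q,\,2/3),\qquad\delta_B\ge c_0\sqrt{\log q}/q,
$$
such that in either setting, w.h.p.,
$$
\tfrac12\|Av\|^2+\mu n\Psi(v)\ge\theta\mu\|v\|_1\qquad\text{for all }v\in\mathbb B-x^*,\ \ \mu\in(0,\hat\mu].\tag{3.1}
$$

*Proof.* We choose $\eta\in(0,1/4]$ below and set $\hat\mu:=\eta^2/8$. If $\|Av\|\ge\eta\|v\|$, then (2.2) gives (3.1) for any $\theta\le c$. So assume that $\|Av\|<\eta\|v\|$, and write $\tau:=\tau(v)$.

For a unit vector $u$ with $\|u\|_1\le\sqrt n/10$,
$$
\langle\mathbf G,u\rangle\le\sqrt n/5+\|(|\mathbf G|-2)_+\|.
$$
Since $\mathbb E(|G|-2)_+^2<0.012$, these vectors form a set of width at most $0.31\sqrt n$. As $m\ge n/3$, (F1) shows that w.h.p. all of them satisfy $\|Au\|\ge1/4$. Therefore $\|v\|_1\ge n\tau/10$, and (2.3) settles the range $\tau\le\tau_0$.

It remains to treat the vectors satisfying
$$
v\in\mathbb B-x^*,\qquad\|Av\|<\eta\|v\|,\qquad\tau\ge\tau_0.\tag{3.2}
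$$
In the first two cases below, $\delta$ denotes $\delta_A$ or $\delta_B$ and is small. We ignore the rounding of $\delta n$. Let $W$ be the kernel of the first $(1-\delta)n$ rows of $A$. By (F2), the least singular value of this submatrix is at least $\delta/3$ w.h.p. Taking $\eta:=\delta^2/3$ then gives $\operatorname{dist}(v,W)\le\delta\|v\|$, so Lemma 2.2 applies.

In these two cases it suffices to prove
$$
\tau\le\tau_\delta/2.\tag{3.3}
$$
Indeed, (3.3) gives $e^{-2\pi^2\tau^2}\ge\delta^{1/8}$. For $\delta$ small in terms of $g$, (2.4) then yields
$$
n\Psi(v)\ge4c\,\delta^{1/8}n\tau^2\ge4c\,\delta^{1/8}\tau_0\|v\|_1,
$$
which is (3.1) with $\theta=4c\,\delta^{1/8}\tau_0$.

*Case 1: setting (A).* Whatever the signal is, no entry of $v$ is at most $-q$. Hence $\Phi(-q/\tau)\le C_1\sqrt\delta$. For small $\delta$ we have $\Phi(-\sqrt\ell/2)\ge\delta^{1/4}>C_1\sqrt\delta$, so $\tau\le2q/\sqrt\ell$. This gives (3.3) when $\ell\ge8\pi q$. Any sufficiently large $C_0$ therefore works.

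*Case 2: setting (B) with $q\ge q_0$.* Put $\delta:=c_1\sqrt{\log q}/q$, where $c_1$ is a small absolute constant and $q_0=q_0(g,c_1)$ is large. In particular, $\delta>1/q$ and $\ell\ge\frac12\log q$. Let
$$
k:=\lfloor\tau_\delta/2\rfloor\ge\tau_\delta/4,\qquad I:=\{i:x_i^*<k\}.
$$
The set $I$ is independent of $A$, and w.h.p. $|I|\ge kn/(2q)$. Consequently $\delta n/|I|\le8q\delta/\tau_\delta\le72c_1$.

Choose $c_1$ so that $72c_1\le1$ and $C_1\sqrt{72c_1}<\Phi(-1)$. By Lemma 2.2, some $i\in I$ has $v_i\le-\tau$. The box constraint gives $v_i\ge-x_i^*>-k$. Hence $\tau<k$, which proves (3.3).

*Case 3: setting (B) with $q<q_0$.* Here we show that no vector satisfies (3.2). Put
$$
\rho:=\sqrt{1-1/q},\qquad M:=q/\tau_0,\qquad\kappa:=\mathbb E(|G|-\rho M)_+^2\in(0,0.012).
$$
The vector $u:=v/\tau$ satisfies $\|u\|^2=n$ and $\|u\|_\infty\le M$. Moreover, the sign of $u_i$ is prescribed at the $(2/q+o(1))n$ indices where $x_i^*\in\{0,q-1\}$. For every such $u$,
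$$
\langle\mathbf G,u\rangle=\frac{\rho n}2+\sum_i\Big(G_iu_i-\frac\rho2u_i^2\Big).
$$
The maximum of the $i$th summand over $|u_i|\le M$ is $(G_i^2-(|G_i|-\rho M)_+^2)/(2\rho)$, whose mean is $(1-\kappa)/(2\rho)$. A prescribed sign halves this mean. So the vectors $u/\sqrt n$ form a set of width at most
$$
\sqrt n\Big(\frac\rho2+\rho^2\,\frac{1-\kappa}{2\rho}+o(1)\Big)=\sqrt n\,\big(\rho(1-\kappa/2)+o(1)\big).
$$
Define $\delta_B$ by $1-\delta_B:=\rho^2(1-\kappa/4)^2$, so that $1/q<\delta_B<2/3$. By (F1), w.h.p. $\|Au\|\ge\frac{\rho\kappa}5\|u\|$ for all these $u$. We may thus take $\eta:=\rho\kappa/5$ and $\theta:=c/2$.

Finally, set $c_0:=\min\{c_1,(\log q_0)^{-1/2}\}$. ∎

**Theorem 3.2 (No spurious KKT points).** In settings (A) and (B), the following statements hold w.h.p. for all $e\in\mathbb R^m$ and all $\mu\in(0,\hat\mu]$.

1) Every KKT point $x$ of (EPM) satisfies $\|x-x^*\|_1\le\|e\|^2/(2\theta\mu)$.

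2) If $\|A^\top e\|_\infty<\theta\mu$, then $x^*$ is the only KKT point of (EPM). It is the unique global minimizer of both (EPM) and (ILS).

*Proof.* Let $x=x^*+v\in\mathbb B$ and $\zeta\in D(x)$. Every vector in $N_{\mathbb B}(x)$ has a nonnegative inner product with $v$. Hence (2.1) and (3.1) give
$$
\langle\zeta,v\rangle\ge\tfrac12\|Av\|^2-\langle e,Av\rangle+\theta\mu\|v\|_1\ge\theta\mu\|v\|_1-\tfrac12\|e\|^2.\tag{3.4}
$$
Taking $\zeta=0$ proves 1).

With $\zeta=0$, the first inequality in (3.4) also gives $0\ge(\theta\mu-\|A^\top e\|_\infty)\|v\|_1$. Under the hypothesis of 2), this forces $v=0$. A global minimizer of (EPM) exists and is a KKT point, so it equals $x^*$. Since $F=f$ on $S^n$, the claim for (ILS) follows. ∎

### 3.3 A sharp threshold

We now allow arbitrary integer signals and replace the box by a weak quadratic anchor at a point $z\in\mathbb R^n$. With $d:=n-m\ge1$ and $\delta:=d/n$, consider
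$$
\min_x\ \varphi(x)+\frac\lambda2\|x-z\|^2,\quad\text{s.t. }Ax=b,\qquad\lambda:=\sqrt\delta\,\ell^2.\tag{APM}
$$
Let $W:=\ker A$, and let $\Pi$ be the orthogonal projection onto $W$. A feasible $x$ is a KKT point of (APM) if $\xi+\lambda(x-z)\perp W$ for some $\xi\in\partial\varphi(x)$. Define
$$
r:=\|\Pi(x^*-z)\|/\sqrt n.
$$
When $e=0$, this is the root-mean-square error of the feasible point nearest to $z$. We write $A^+$ for the pseudoinverse of $A$.

**Theorem 3.3.** For each $\varepsilon\in(0,1/2)$ there is $\delta_0=\delta_0(\varepsilon,g)>0$ with the following property. If $\delta\le\delta_0$, then with probability at least $1-3e^{-2d}$ both statements below hold for all $x^*\in\mathbb Z^n$, $z\in\mathbb R^n$ and $e\in\mathbb R^m$.

1) If $r\le(1-\varepsilon)\tau_\delta$, every KKT point of (APM) satisfies $\|x-x^*\|\le\|A^+e\|/\delta$. In particular, $x^*$ is the only KKT point when $e=0$.

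2) If $r\ge(1+\varepsilon)\tau_\delta$ and $e=0$, then (APM) has a local minimizer other than $x^*$.

*Proof.* We work on the event of Lemma 2.2, with $I$ the set of all indices.

1) Let $x=x^*+v$ be a KKT point. Then $v=w+A^+e$ with $w=\Pi v$. Suppose that $\|A^+e\|<\delta\|v\|$, and write $\tau:=\tau(v)$. Then $v$ is $C_1\sqrt\delta$-Gaussian. Since $\|\xi\|\le\sqrt n$,
$$
\langle\xi,w\rangle\ge n\big(\Psi(v)-\delta\tau\big),\qquad \langle x-z,w\rangle=\|w\|^2+\langle x^*-z,w\rangle\ge n\tau\big((1-\delta^2)\tau-r\big).
$$
Testing the KKT condition against $w$ gives
$$
0\ge E:=\Psi(v)-\delta\tau+\lambda\tau\big((1-\delta^2)\tau-r\big).
$$
We show that $E>0$ when $\delta$ is small, which is a contradiction.

*Case 1: $\tau\le\tau_0$.* At least $n/5$ entries of $v$ have modulus at least $\tau/2$, so $\|v\|_1\ge n\tau/10$. By (2.3),
$$
E\ge\tau\,(c/20-\delta-\lambda\tau_\delta)>0.
$$

*Case 2: $\tau_0\le\tau\le(1-\varepsilon/2)\tau_\delta$.* By (2.4),
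$$
E\ge\tau^2\Big(8c\,\delta^{(1-\varepsilon/2)^2/2}-C_2\sqrt\delta\,\ell-\frac{\delta+\lambda\tau_\delta}{\tau_0}\Big).
$$
This is positive because the first exponent is below $1/2$, while the subtracted terms are $O(\sqrt\delta\,\ell^{5/2})$.

*Case 3: $\tau\ge(1-\varepsilon/2)\tau_\delta$.* Here $\tau\ge1$ and $r\le(1-\varepsilon/2)\tau$. By (2.4),
$$
E\ge\tau^2\big(\sqrt\delta\,\ell^2(\varepsilon/2-\delta^2)-C_2\sqrt\delta\,\ell-\delta\big)>0.
$$

This proves the error bound. The objective is coercive, so a global minimizer exists and is a KKT point. When $e=0$, it must be $x^*$.

2) Let $\hat x:=x^*-\Pi(x^*-z)$. Let $\mathcal K$ be the closed ball in $x^*+W$ with center $\hat x$ and radius $\varepsilon r\sqrt n/4$. For $x\in\mathcal K$,
$$
\tau_\delta\le(1-\varepsilon/4)r\le\tau(x-x^*)\le2r.
$$
In particular, $x^*\notin\mathcal K$. Since $\varphi(x)=\varphi(x-x^*)$, Lemmas 2.1 and 2.3 give
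$$
|\varphi(x)/n-\bar g|\le2\sqrt\delta+4C_2\sqrt\delta\,\ell\,r^2\qquad\text{on }\mathcal K.
$$
On the other hand, $\hat x-z\perp W$. So on the relative boundary of $\mathcal K$, the anchor term exceeds its value at $\hat x$ by $n\sqrt\delta\,\ell^2\varepsilon^2r^2/32$. For small $\delta$ this is larger than the oscillation of $\varphi$ on $\mathcal K$. The minimum over $\mathcal K$ is therefore attained in the relative interior, at a local minimizer of (APM). ∎

Let $\mathcal D_\gamma$ be the discrete Gaussian law on $\mathbb Z$, with weights proportional to $e^{-j^2/(2\gamma^2)}$, and put
$$
\delta_*(\gamma):=\frac{\log\gamma}{2\pi^2\gamma^2}.
$$

**Corollary 3.1.** Take $z=0$ and $e=0$ in (APM).

1) For $\delta$ small enough, the following holds on the event of Theorem 3.3. Every integer signal of norm at most $(1-\varepsilon)\tau_\delta\sqrt n$ is the only KKT point of its instance. This fails for some integer signal of norm at most $(1+2\varepsilon)\tau_\delta\sqrt n$.

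2) Fix $a>0$ with $a\ne1$, and let $\gamma$ be large enough. Suppose that $d/n\to a\,\delta_*(\gamma)$ and that $x^*$ has independent $\mathcal D_\gamma$ entries, independent of $A$. If $a<1$, then w.h.p. $x^*$ is the only KKT point. If $a>1$, then w.h.p. there is a local minimizer other than $x^*$.

*Proof.* 1) The first claim follows from $r\le\tau(x^*)$. For the second, let $x^*$ be the entrywise rounding of a vector $w\in W$ with $\tau(w)=(1+\varepsilon)\tau_\delta+1/2$. Then $r\ge(1+\varepsilon)\tau_\delta$ and $\tau(x^*)\le(1+\varepsilon)\tau_\delta+1$.

2) Let $X\sim\mathcal D_\gamma$. As $n\to\infty$, $r^2$ converges in probability to $a\,\delta_*(\gamma)\,\mathbb EX^2$. As $\gamma\to\infty$, we have $\mathbb EX^2\sim\gamma^2$ and $\tau_\delta^2\sim\log\gamma/(2\pi^2)$. Hence $r^2/\tau_\delta^2\to a$, and Theorem 3.3 applies. ∎

### 3.4 Optimality among first-order methods

A *general first-order method* performs a fixed number of multiplications by $A$ and $A^\top$. Each input vector, and the final estimate $\hat x$, is a fixed coordinatewise Lipschitz function of $b$ and of the earlier products.

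We use the following result of [7]; see also [18]. Suppose that the entries of $x^*$ are independent copies of a sub-Gaussian variable $X$, that $e\sim N(0,\sigma^2I)$ with $\sigma>0$, that $A,x^*,e$ are independent, and that $m/n\to\alpha$. Define
$$
\mathsf M(t):=\mathbb E\operatorname{Var}(X\mid X+\sqrt t\,G),\qquad t_0:=\infty,\qquad t_{k+1}:=(\sigma^2+\mathsf M(t_k))/\alpha.
$$
Then the limiting value of $\|\hat x-x^*\|^2/n$ is at least $\inf_k\mathsf M(t_k)$ for every such method.

**Theorem 3.4.** Let $\delta=1-\alpha$. In each of the following cases, and for every $\sigma>0$, every general first-order method has limiting mean squared error at least $1$.

1) $X$ is uniform on $S$, $q$ is large, and $\delta\ge C_3\sqrt{\log q}/q$ for an absolute constant $C_3$.

2) $X\sim\mathcal D_\gamma$, $a>1$ is fixed, $\gamma$ is large, and $\delta\ge a\,\delta_*(\gamma)$.

*Proof.* Let $p$ be the density of $X+\tau G$, and let $J:=\int p'^2/p$. Brown's identity reads $\mathsf M(\tau^2)=\tau^2(1-\tau^2J)$. It suffices to find $\tau^2\ge2$ with $\tau^2J\le\min\{\delta,1/2\}$. In that case $\mathsf M(\tau^2)\ge\max\{\alpha\tau^2,1\}$. Since $\mathsf M$ is nondecreasing, induction gives $t_k\ge\tau^2$ for all $k$, and the claim follows.

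1) Take $\tau^2:=\log q$. We have
$$
qp(y)=\Theta_\tau(y)-\sum_{j\in\mathbb Z\setminus S}\phi_\tau(y-j).
$$
Let $y\in[0,q-1]$ have distance $u$ from the nearer endpoint. At least $\lfloor\tau\rfloor$ symbols lie within $\tau$ of $y$, so $qp(y)\ge1/C$. The bound $|\phi_\tau'(t)|\le C\tau^{-2}e^{-t^2/(4\tau^2)}$ gives
$$
|qp'(y)|\le Ce^{-2\pi^2\tau^2}+C\tau^{-1}e^{-u^2/(4\tau^2)}.
$$
The interval $[0,q-1]$ thus contributes at most $Ce^{-4\pi^2\tau^2}+C/(q\tau)$ to $J$.

By the Cauchy-Schwarz inequality, $p'(y)^2/p(y)\le\frac1q\sum_{j\in S}\phi_\tau(y-j)(y-j)^2/\tau^4$. So the rest of the line contributes at most
$$
\frac2{q\tau^2}\sum_{j\ge0}\mathbb E[G^2;G>j/\tau]\le\frac C{q\tau}.
$$
Altogether, $\tau^2J\le C_3\sqrt{\log q}/q$.

2) Take $\tau^2:=\sqrt a\,\log\gamma/(2\pi^2)$, and put $s^2:=\gamma^2+\tau^2$ and $\tau':=\gamma\tau/s$. Completing the square shows that $p(y)$ is proportional to $\phi_s(y)\,\Theta_{\tau'}(\gamma^2y/s^2)$. Hence, uniformly in $y$,
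$$
|(\log p)'(y)+y/s^2|\le Ce^{-2\pi^2\tau'^2}=o(1/\gamma).
$$
It follows that $J=(1+o(1))/\gamma^2$. Therefore $\tau^2J=(\sqrt a+o(1))\,\delta_*(\gamma)<\delta$. ∎

Thus $\delta_B$ has the optimal order, and the constant $1/(2\pi^2)$ in Corollary 3.1 is optimal. For wide discrete Gaussian signals, (APM) is free of spurious KKT points in asymptotically the whole range in which any first-order method can succeed.

## 4 Algorithm and convergence

Inequality (3.4) also bounds the subgradients away from zero, which leads to a fast algorithm. Let $\operatorname{round}(\cdot)$ map each entry to a nearest element of $S$.

> **Algorithm 1.** Input $x^0\in\mathbb B$, $\mu\in(0,\hat\mu]$ and an integer $K$.
>
> 1. For $k=0,\dots,K-1$, choose $x^{k+1}\in\arg\min_{x\in\mathbb B}\ \mu\varphi(x)+\langle\nabla f(x^k),x\rangle+9\|x-x^k\|^2$.
> 2. Set $y^0:=\operatorname{round}(x^K)$.
> 3. For $k=0,\dots,K-1$, set $y^{k+1}:=\operatorname{round}\big(y^k-\nabla f(y^k)/\alpha\big)$.

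Step 1 splits into $n$ scalar problems. Step 3 is a proximal gradient step with a large penalty parameter, so the method is a two-stage penalty continuation. Our analysis of Step 3 follows that of iterative hard thresholding [4].

**Theorem 4.1.** Fix $\mu\in(0,\hat\mu]$ and $\varepsilon\in(0,1/2)$. There are $C,\kappa>0$, independent of $n$, with the following property. In settings (A) and (B), w.h.p. the statements below hold for all $e$, all $x^0$ and all $K\ge C\log n$.

1) $\|y^0-x^*\|_1\le C\|e\|^2$.

2) In setting (A), $f(y^0)\le C\min_{x\in S^n}f(x)$ for every $b\in\mathbb R^m$.

3) If $\|e\|^2\le\kappa n$ and $\|A^\top e\|_\infty\le(1/2-\varepsilon)\alpha$, then $y^K=x^*$.

*Proof.* 1) Put $\Delta:=x^{k+1}-x^k$. Comparing $x^{k+1}$ with $x^k$ in Step 1 and using $\|A\|\le3$, we get $F(x^k)-F(x^{k+1})\ge\frac92\|\Delta\|^2$. The optimality condition of Step 1 gives $\zeta:=(A^\top A-18I)\Delta\in D(x^{k+1})$, and $\|\zeta\|\le18\|\Delta\|$. Hence
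$$
F(x^k)-F(x^{k+1})\ge\|\zeta\|^2/72.\tag{4.1}
$$
For $x=x^*+v\in\mathbb B$, we have $\|v\|^2\le q\|v\|_1$ and $\varphi(x)\le\|v\|_1$. Therefore
$$
F(x)\le10q\|v\|_1+\|e\|^2.\tag{4.2}
$$
Now take $v=x^{k+1}-x^*$. If $\theta\mu\|v\|_1\le\|e\|^2$, then $F(x^{k+1})\le C\|e\|^2$ by (4.2). Otherwise (3.4) gives $\|\zeta\|\|v\|\ge\theta\mu\|v\|_1/2$, and so
$$
\|\zeta\|^2\ge\frac{\theta^2\mu^2}{4q}\|v\|_1\ge\frac{\theta^2\mu^2}{44q^2}F(x^{k+1}).
$$
In this case (4.1) yields $F(x^{k+1})\le\varrho F(x^k)$ for a constant $\varrho<1$. Combining both cases and applying (4.2) at $x^0$, we obtain
$$
F(x^K)\le C(\varrho^Kn+\|e\|^2).
$$
By c2), $\|y^0-x^K\|^2\le\varphi(x^K)/c$. The triangle inequality then gives $\|A(y^0-x^*)\|^2\le C(\varrho^Kn+\|e\|^2)$. Since $\psi\le0$ on the integers, (3.1) implies
$$
\|y^0-x^*\|_1\le\frac{\|A(y^0-x^*)\|^2}{2\theta\mu}\le C\|e\|^2+\frac12
$$
for $K\ge C\log n$. The left side is an integer, so it is at most $2C\|e\|^2$.

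2) In setting (A) the signal may depend on $A$ and $b$. Apply 1) with $x^*$ a global minimizer of (ILS), so that $\|e\|^2=2\min_{S^n}f$. Then apply (4.2) at $y^0$.

3) Take $\beta$ from (F4). By 1), $\|y^0-x^*\|^2\le\beta n$ when $\kappa$ is small. Suppose that $v:=y^k-x^*$ satisfies $\|v\|^2\le\beta n$. Being an integer vector, $v$ has at most $\beta n$ nonzero entries. Put $h:=(I-A^\top A/\alpha)v$ and $v^+:=y^{k+1}-x^*$.

The vector rounded in Step 3 is $x^*+h+A^\top e/\alpha$, so $|v_i^+|\le|h_i|+1-\varepsilon$. Since $v_i^+$ is an integer, this implies $\varepsilon|v_i^+|\le|h_i|$. For every index set $J$ with $|J|\le\beta n$, applying (F4) to $J\cup\operatorname{supp}v$ gives
$$
\|v_J^+\|\le\|h_J\|/\varepsilon\le\|v\|/2.
$$
If $v^+$ had at least $\lfloor\beta n\rfloor$ nonzero entries, this would give $\lfloor\beta n\rfloor\le\beta n/4$, which is false for large $n$. We may therefore take $J=\operatorname{supp}v^+$ and conclude that $\|v^+\|\le\|v\|/2$. After $O(\log n)$ steps the error has norm less than $1$, so it is zero. ∎

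**Corollary 4.1.** Fix $\varepsilon\in(0,1)$. In settings (A) and (B), w.h.p. Algorithm 1 returns $y^K=x^*$ for each of the following kinds of noise:

1) every $e$ with $\|e\|\le(1-\varepsilon)\sqrt\alpha/2$;

2) $e\sim N(0,\sigma^2I)$ independent of $A$, with $\sigma^2\le(1-\varepsilon)\alpha/(8\log n)$.

*Proof.* In both cases $\|e\|^2=o(n)$. All columns $a_i$ of $A$ have norm $(1+o(1))\sqrt\alpha$, so in case 1) we have $\|A^\top e\|_\infty\le(1-\varepsilon+o(1))\alpha/2$. In case 2), conditionally on $e$, the entries of $A^\top e$ are independent $N(0,\|e\|^2/n)$. Hence
$$
\|A^\top e\|_\infty=(1+o(1))\,\sigma\sqrt{2\alpha\log n}\le(\sqrt{1-\varepsilon}+o(1))\,\alpha/2.
$$
Theorem 4.1 3) applies in both cases. ∎

**Remark 4.1.** Both noise levels are optimal. Two signals that differ by $1$ in a single entry have images at distance $(1+o(1))\sqrt\alpha$. So no decoder recovers all signals under noise of norm $(1+\varepsilon)\sqrt\alpha/2$. Next, let $x^*$ be uniform and independent of $(A,e)$, and let $\sigma^2\ge(1+\varepsilon)\alpha/(8\log n)$. Then w.h.p. some $i$ with $x_i^*<q-1$ has $\langle a_i,e\rangle>\|a_i\|^2/2$. Increasing that entry lowers $f$, so even the global minimizer of (ILS) differs from $x^*$.

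**Remark 4.2.** Theorem 3.2 applies to any method whose limit points are KKT points. Under the parameter conditions of [25, Theorem 4.1], the iterates of the ShaPeak algorithm are bounded, and their accumulation points are P-stationary for the limiting penalty parameter $\mu_\infty$. Suppose that $q=2$, $\mu_\infty\le\hat\mu$ and $\|A^\top e\|_\infty<\theta\mu_\infty$. Then, in settings (A) and (B), w.h.p. the whole sequence converges to $x^*$ from every admissible starting point.

## 5 Conclusion

For Gaussian integer least squares, the sharp-peak model with a small penalty parameter has the signal as its only KKT point, even where separable convex penalties fail. As the alphabet grows, the range of this guarantee has the same order as the range of the best first-order method. For discrete Gaussian signals, the anchored model also attains the same leading constant.

The margins $\delta_A$ and $\delta_B-1/2$ that our proof gives for $q=2$ are very small, and we have not optimized them. For a random signal we do not improve on the number of measurements needed by message passing; the new information there is that every KKT point is the right one. It remains open to determine the exact binary thresholds, and in particular whether some penalty is free of spurious KKT points all the way down to $m\approx0.48n$.
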